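# Near-optimal Excess Risk Bounds for Local Embeddings in Extreme Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local embedding methods learn a map $V$ whose inner products reproduce label overlaps, but only between points that are neighbours in label space. Bhatia et al. bounded the excess risk of such an embedding by $O(\rho^2/\sqrt n)$, where $\rho$ is a normalized bound on the norm of $V^\top V$. General results for smooth losses reach $\tilde O(\rho/\sqrt n)$.

This paper shows that, for sparse label vectors, the same estimator has excess risk $\tilde O(\rho^{2/3}/\sqrt n)$, and that the exponent $2/3$ is optimal. More generally, we find the minimax rate jointly in the sample size, the norm, the label sparsity, the neighbour threshold and the density of neighbouring pairs. The upper bound does not depend on the feature, label or embedding dimension. For every fixed embedding dimension, and under mild conditions on the parameters, the lower bound matches it up to a factor $\sqrt{\log\rho}$.

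## 1 Introduction

This paper asks how many training points are needed to learn a local label embedding.

The X1 classifier of Bhatia, Jain, Kar, Jain and Varma [1], later called SLEEC, fits a low-rank positive semidefinite (PSD) matrix $A=V^\top V$. It requires $x^\top Ax'\approx\langle y,y'\rangle$ whenever the label vectors $y,y'$ share at least $\tau$ labels. Theorem 1 of [1] gives this estimator an excess risk of order $\rho^2/\sqrt n$, whatever the number of features and labels.

That guarantee has two weaknesses. It needs $n\gtrsim\rho^4$ before it says anything. It also ignores locality: if only a fraction $p$ of all pairs are neighbours, the zero matrix already has normalized risk at most $p$, so a useful bound must be small compared with $p$.

Other known results help only in part. Rademacher bounds for similarity learning [2, 3] pay for the Lipschitz constant of the squared loss and again give $\rho^2/\sqrt n$. The strongest dimension-free bound that we know to apply is that of Srebro, Sridharan and Tewari [4]. Used on $n/2$ independent pairs, it gives $\tilde O(\rho\sqrt{p/n}+\rho^2/n)$. Lei, Ledent and Kloft [5] prove optimistic pairwise bounds by stability, but require a convex problem. The fast rates of Zhou et al. [6] rest on variance and entropy conditions, and their Mahalanobis example depends on the dimension. Liu and Shen [7] analyse the regression stage of SLEEC under a sparse linear model. Hieu and Ledent [8] treat rare classes for bounded contrastive losses.

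We use two features of the problem together. Points sharing $\tau$ given labels form a clique of the neighbour graph, and a PSD matrix with small loss on a clique cannot stretch the points of that clique much on average. This controls the head labels. The tail labels are controlled because they give each point few neighbours.

We make three contributions. First, we prove a uniform relative deviation bound that lowers the sample requirement from $\rho^4$ in [1], and $\rho^2$ via [4], to $\rho^{4/3}$. Second, we show that the estimator is consistent relative to $p$ even when each point has a constant number of neighbours. Third, we prove lower bounds showing that the new exponents cannot be improved.

Several ideas are borrowed. Separating frequent from rare items follows the matrix completion analysis of Shamir and Shalev-Shwartz [9]. Whitening by a regularized covariance is standard for ridge regression [10], and averaging over partitions of the sample goes back to Hoeffding [11]. The lower bound uses Assouad's method [12] and the observation that separated near-minimizers in a non-convex class force slow rates [13].

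## 2 Method

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be drawn i.i.d. from a distribution $\mathcal P$. Features $x\in\mathbb R^d$ satisfy $\|x\|\le R$, and label vectors $y\in\{0,1\}^L$ have at most $\bar L$ ones. Fix an integer $1\le\tau\le\bar L$ and put
$$g(z,z')=\mathbb I[\langle y,y'\rangle\ge\tau],\qquad \ell(A;z,z')=g(z,z')\big(\langle y,y'\rangle-x^\top Ax'\big)^2 .$$
The population and empirical risks are
$$\mathcal L(A)=\mathbb E\,\ell(A;z,z'),\qquad \hat{\mathcal L}(A)=\frac1{n(n-1)}\sum_{i\ne j}\ell(A;z_i,z_j).$$
A subscript $\lambda\ge0$ on a risk means that $\lambda\operatorname{Tr}A=\lambda\|V\|_F^2$ is added to it.

### 2.1 Learning Embeddings

For an embedding dimension $k\in\mathbb N\cup\{\infty\}$, let
$$\mathcal A_k(r)=\{A\succeq0:\ \operatorname{rank}A\le k,\ \|A\|_F\le r\}.$$
Let $\hat A$ minimize $\hat{\mathcal L}_\lambda$ over $\mathcal A_k(r)$, and let $\mathcal L^*_\lambda$ be the minimum of $\mathcal L_\lambda$ over this set. If $\lambda>0$ and $r\ge\bar L^2/\lambda$, comparison with $A=0$ shows that the norm constraint is inactive in both problems. Then $\hat A$ is the estimator analysed in [1].

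Our conventions are those of the proof in [1]. That proof includes the trace penalty in the risk and omits the $L_1$ penalty. It also uses $\bar L$ as a uniform bound, although the text calls it an average.

**Generalization Error Analysis**: Let $p\in(0,1]$ be any upper bound on $\mathbb E\,g(z,z')$. Define
$$\rho=\frac{rR^2}{\bar L},\qquad\kappa=\binom{\bar L}{\tau},\qquad \Gamma=\min\Big\{(\kappa p)^{1/3}\rho^{4/3},\ (\kappa p)^{1/2}\rho^{3/2},\ \rho^2\Big\}.$$
We assume $\rho\ge1$. For $\tau=1$, the parameter $\kappa$ is simply $\bar L$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$ and $0<t\le p$, and suppose that*
$$\varepsilon:=C\sqrt{\frac{\Gamma\omega}{nt}}\le\frac12,\qquad\text{where }\ \omega=\log\frac{e\rho p}{t\delta}.$$
*Then, with probability at least $1-\delta$,*
$$|\hat{\mathcal L}(A)-\mathcal L(A)|\le\varepsilon\big(\mathcal L(A)+t\bar L^2\big)\quad\text{for all }A\in\mathcal A_\infty(r).\tag{1}$$
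*On this event, for all $k$ and $\lambda$ such that $\mathcal L^*_\lambda\le t\bar L^2$,*
$$\mathcal L_\lambda(\hat A)\le\mathcal L_\lambda^*+8C\bar L^2\sqrt{\frac{t\,\Gamma\omega}{n}}.\tag{2}$$

The proof is in Appendix A. Since $\mathcal L_\lambda(0)\le p\bar L^2$, the requirement on $\mathcal L_\lambda^*$ always holds for $t=p$. Taking $t=p=1$ bounds the excess risk, for every distribution, by a constant times
$$\bar L^2\min\{\kappa^{1/6}\rho^{2/3},\ \rho\}\sqrt{\frac{\log(e\rho/\delta)}n},\qquad\text{compared with}\qquad\bar L^2\rho^2\sqrt{\frac{\log(1/\delta)}n}\ \text{ in [1].}$$

The condition $\varepsilon\le1/2$ fails only when the remainder in (2) exceeds $4t\bar L^2$. When $\mathcal L^*_\lambda$ is small, a smaller $t$ gives rates as fast as $\tilde O(\Gamma/n)$. Theorem 6 in Appendix A transfers the guarantee to neighbours in the training set.

### 2.2 Scaling to Sparse Neighbour Graphs

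With very many labels, a point typically has $\bar n\ll n$ neighbours, so that $p=\bar n/n$. The relevant quantity is then the excess risk divided by $p\bar L^2$. Theorem 1 with $t=p$ bounds this ratio by a constant times
$$\Big(\frac{\kappa\rho^3}{n\bar n}\Big)^{1/4}\sqrt{\log(e\rho/\delta)},$$
which tends to zero even for constant $\bar n$. For the same ratio, the bound of [1] diverges and that of [4] does not fall below $\rho/\sqrt{\bar n}$.

## 3 Comparisons

**Baseline bounds**: The table lists the guarantees in units of $\bar L^2$, for fixed $\kappa$. Logarithms and lower-order terms are omitted.

| Analysis | Excess risk | Points needed for excess risk $\epsilon p$ |
|---|---|---|
| Bhatia et al. [1] | $\rho^2/\sqrt n$ | $\rho^4p^{-2}\epsilon^{-2}$ |
| Smooth losses [4] | $\rho\sqrt{p/n}$ | $\rho^2p^{-1}\epsilon^{-2}$ |
| Theorem 1 | $\min\{(\rho p)^{2/3},(\rho p)^{3/4}\}/\sqrt n$ | $\min\{\rho^{4/3}p^{-2/3},\rho^{3/2}p^{-1/2}\}\epsilon^{-2}$ |

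**Lower bounds**: Each of the three branches of $\Gamma$ is necessary.

**Theorem 2.** *Fix $n,k,\bar L,\tau,R,r$ and $p\in(0,1]$. In each case below there are dimensions $d,L$ such that every estimator $\bar A$ of the stated kind, randomized or not, satisfies the stated inequality with probability at least $1/7$ under some $\mathcal P$ with $\mathbb E\,g\le p$.*

*(a) If $\kappa\ge10$, $\rho\ge6k$, and $\bar A$ is PSD of rank at most $k$, then*
$$\mathcal L(\bar A)-\min_{\mathcal A_k(r)}\mathcal L\ \ge\ c_k\bar L^2\min\big\{p,\ \sqrt{p\Gamma/n}\big\},$$
*where $c_k>0$ depends only on $k$.*

*(b) For arbitrary $\kappa$ and $k$, if $\rho\ge6$ and $\bar A$ is PSD of any rank, then*
$$\mathcal L(\bar A)-\min_{\mathcal A_k(r)}\mathcal L\ \ge\ c\,\bar L^2\min\{p,\ \Gamma/n\},$$
*where $c>0$ is universal.*

*Both statements remain true if the minimum is restricted to matrices of trace at most $r$.*

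The proof is in Appendix B. For fixed $k$, part (a) matches Theorem 1 with $t=p$ up to $\sqrt{\log\rho}$. When $n$ is too small for Theorem 1, the zero matrix matches it to the same accuracy. Part (b) shows, uniformly in the rank, that $n\gtrsim\Gamma/p$ points are needed to reach a small constant relative accuracy.

**Limitations**: We leave the logarithmic gap open. When $\kappa<10$ or $k$ is unbounded, we determine the threshold $\Gamma/p$ but not the exact rate beyond it. The lower bounds concern the unpenalized risk and bilinear predictors. Like Theorem 1 of [1], our results concern the embedding risk, and do not cover the optimization, clustering or prediction stages.

## Appendix A: Generalization Error Analysis

Replace $x$ by $x/R$ and $A$ by $R^2A/\bar L$, and divide all risks by $\bar L^2$, rescaling $\lambda$ accordingly. Now $\|x\|\le1$, the target is $s(z,z')=\langle y,y'\rangle/\bar L\in[0,1]$, and the matrices lie in $\mathcal B=\{A\succeq0:\|A\|_F\le\rho\}$. Define the risk against the training set by
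$$\tilde{\mathcal L}(A)=\frac1n\sum_i\mathbb E_z\,\ell(A;z,z_i).$$

For $\theta=(a,b,A)$ in the Euclidean space $\mathbb R^2\times\mathbb R^{d\times d}$, let
$$q_\theta(z,z')=g(z,z')\big(a+b\,s(z,z')-x^\top Ax'\big)^2 .$$
This is a PSD quadratic form in $\theta$ with trace at most $3g(z,z')$. We identify forms with symmetric matrices and write $N[\theta]$ for the value of a form $N$. For a probability measure $\mu$, define $H_\mu(z)$ by $H_\mu(z)[\theta]=\int q_\theta(z,z')\,d\mu(z')$. Finally, put
$$\Theta=\{(a,b,A):a^2+b^2\le1,\ A\in\mathcal B\},\qquad\nu=\Gamma/\rho^2.$$
Note that $\Gamma\ge p$, because $\kappa,\rho\ge1\ge p$.

**Proof of Theorem 1.** We establish (1) in three steps.

1. **Step 1** (Capacity bound): a single form $N_\mu$ dominates every $H_\mu(z)$ and is of order $\Gamma$ at matrices of small risk.
2. **Step 2** (Operator convergence): averages of dominated forms concentrate in a relative sense.
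3. **Step 3** (Uniform convergence): Step 2 is applied once to each argument of the loss.

Given (1), let $A^*$ attain $\mathcal L_\lambda^*$ and put $X=\mathcal L_\lambda(\hat A)-\mathcal L^*_\lambda$. Since $\hat{\mathcal L}_\lambda(\hat A)\le\hat{\mathcal L}_\lambda(A^*)$,
$$X\le\varepsilon\big(\mathcal L(\hat A)+\mathcal L(A^*)+2t\big)\le\varepsilon(X+4t).$$
Hence $X\le8\varepsilon t$, which is (2).

Step 1 treats two kinds of measure at once.

- If $\mu=\mathcal P$, set $\iota=0$ and $\mu^{(2)}=\mathcal P\otimes\mathcal P$.
- If $\mu$ is the empirical measure of $m$ points, set $\iota=1/m$, and let $\mu^{(2)}$ give mass $m^{-2}$ to each pair $(z_i,z_j)$ with $i\ne j$.

In both cases, for every function $f$,
$$\iint f\,d\mu\,d\mu=\int f\,d\mu^{(2)}+\iota\int f(z,z)\,d\mu.\tag{3}$$
Write $p_\mu=\int g\,d\mu^{(2)}$ and $Q_\mu(A)=\int g\,(x^\top Ax')^2\,d\mu^{(2)}$.

**Lemma 3** (Capacity bound). *Suppose $\iota\le p/\Gamma$. There is a form $N_\mu\succeq3\nu I$, determined by $\mu$, such that $H_\mu(z)\preceq N_\mu$ for all $z$, and*
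$$N_\mu[\theta]\le24\,\Gamma\Big(1+\frac{p_\mu+Q_\mu(A)}p\Big)\quad\text{for all }\theta\in\Theta.$$

*Proof.* If $\Gamma=\rho^2$, take $N_\mu=3I$. Otherwise put $\pi=\nu/\kappa$.

*Head and tail.* For a set $S$ of $\tau$ labels, let $\mathcal Z_S$ be the set of points carrying every label in $S$. Then $g=1$ on $\mathcal Z_S\times\mathcal Z_S$. Construct disjoint sets $\mathcal C_1,\dots,\mathcal C_J$ greedily. As long as some set $\mathcal Z_S\setminus(\mathcal C_1\cup\dots\cup\mathcal C_{j-1})$ has $\mu$-mass greater than $\pi$, let $\mathcal C_j$ be the first such set in a fixed order. Call their union $\mathcal H$.

The neighbours of any point lie in at most $\kappa$ of the sets $\mathcal Z_S$. Those outside $\mathcal H$ therefore have mass at most $\kappa\pi=\nu$. Since $q_\theta(z,z')\le3g(z,z')(a^2+b^2+\|Ax'\|^2)$, the form
$$N_\mu[\theta]=3\nu\|\theta\|^2+3\int_{\mathcal H}\big(a^2+b^2+\|Ax\|^2\big)\,d\mu$$
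dominates every $H_\mu(z)$.

*The number of cliques.* Fix $\theta\in\Theta$, and let $Y=1+(p_\mu+Q_\mu(A))/p$ and $J_0=\Gamma^2/(p\rho^2)$. We claim that $J\le2J_0Y$.

If $\Gamma^3=\kappa p\rho^4$, then $J\le1/\pi=J_0$. Otherwise $\Gamma^2=\kappa p\rho^3$, so that $\iota\le p/\Gamma=\pi/\rho<\mu(\mathcal C_j)$. Empirical masses are multiples of $\iota$, and hence $\mu(\mathcal C_j)\ge2\iota$. By (3),
$$p_j:=\mu^{(2)}(\mathcal C_j\times\mathcal C_j)=\mu(\mathcal C_j)\big(\mu(\mathcal C_j)-\iota\big)\ge\pi^2/2 .$$
As $\sum_jp_j\le p_\mu$, we get $J\le2p_\mu/\pi^2=2J_0p_\mu/p$. This proves the claim.

*One clique.* Put
$$\Sigma_j=\int_{\mathcal C_j}xx^\top d\mu,\qquad T_j=\int_{\mathcal C_j}\|Ax\|^2d\mu,\qquad Q_j=\int_{\mathcal C_j\times\mathcal C_j}(x^\top Ax')^2d\mu^{(2)}.$$
Because $A$ is PSD, $T_j=\langle A,A^{1/2}\Sigma_jA^{1/2}\rangle$. The Cauchy–Schwarz inequality, (3) and $(x^\top Ax)^2\le\|Ax\|^2$ give
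$$T_j^2\le\rho^2\|A^{1/2}\Sigma_jA^{1/2}\|_F^2=\rho^2\iint_{\mathcal C_j\times\mathcal C_j}(x^\top Ax')^2\,d\mu\,d\mu\le\rho^2(Q_j+\iota T_j).$$
Thus $T_j\le\rho\sqrt{Q_j}+\iota\rho^2$. Likewise, $\mu(\mathcal C_j)^2=p_j+\iota\mu(\mathcal C_j)$ gives $\mu(\mathcal C_j)\le\sqrt{p_j}+\iota$.

*Summation.* The cliques are disjoint, so $\sum_jp_j\le p_\mu$ and $\sum_jQ_j\le Q_\mu(A)$. Therefore
$$\int_{\mathcal H}(1+\|Ax\|^2)\,d\mu\le\sqrt J\Big(\sqrt{p_\mu}+\rho\sqrt{Q_\mu(A)}\Big)+2\iota J\rho^2\le\sqrt{2J_0Y}\,\rho\sqrt{2pY}+\frac{4pJ_0\rho^2Y}\Gamma=6\Gamma Y.$$
Together with $\nu\|\theta\|^2\le2\Gamma$, this gives $N_\mu[\theta]\le24\Gamma Y$. ∎

Step 2 uses Minsker's inequality [14, Theorem 3.1]. Let $X_i$ be independent centred symmetric matrices with $\|X_i\|\le U$, and let $\Sigma=\sum_i\mathbb EX_i^2$ satisfy $0<\|\Sigma\|\le\sigma^2$. Then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>u\Big)\le14\,\frac{\operatorname{Tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{u^2/2}{\sigma^2+uU/3}\Big).\tag{4}$$
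This is stated in [14] for $u^2\ge\sigma^2+uU/3$. For smaller $u>0$ the right side exceeds one.

**Lemma 4** (Operator convergence). *Let $H_1,\dots,H_m$ be i.i.d. forms with mean $\bar H$ and $0\preceq H_i\preceq N$, where $N\succ0$ is fixed. Let $0<\eta\le1$, and let $Z$ be the least number such that*
$$\Big|\frac1m\sum_iH_i[\theta]-\bar H[\theta]\Big|\le Z\,(\bar H+\eta N)[\theta]\quad\text{for all }\theta.$$
*Then, for all $u>0$,*
$$\Pr(Z>u)\le14\Big(1+\frac{\operatorname{Tr}(N^{-1}\bar H)}\eta\Big)\exp\Big(-\frac{\eta mu^2}{2(1+u/3)}\Big).$$

*Proof.* Let $Y_i=(\bar H+\eta N)^{-1/2}H_i(\bar H+\eta N)^{-1/2}$ and $X_i=(Y_i-\mathbb EY_i)/m$, so that $Z=\|\sum_iX_i\|$. We have
$$0\preceq Y_i\preceq I/\eta,\qquad\mathbb EY_i\preceq I,\qquad\operatorname{Tr}\mathbb EY_i\le\operatorname{Tr}(N^{-1}\bar H)/\eta.$$
With $v=1/(\eta m)$, it follows that $\|X_i\|\le v$ and $\sum_i\mathbb EX_i^2\preceq v\,\mathbb EY_1$.

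Append to each $X_i$ a new diagonal entry $\pm\sqrt{v/m}$ with an independent uniform sign. Its size is at most $v$, since $\eta\le1$, and appending it cannot decrease the norm of the sum. The enlarged variance matrix has norm exactly $v$ and trace at most $v(1+\operatorname{Tr}\mathbb EY_1)$. Apply (4) with $\sigma^2=U=v$. ∎

**Lemma 5** (Uniform convergence). *Under the hypotheses of Theorem 1, with probability at least $1-\delta$, every $A\in\mathcal B$ satisfies*
$$D(A):=\max\big\{|\hat{\mathcal L}(A)-\mathcal L(A)|,\ |\tilde{\mathcal L}(A)-\mathcal L(A)|\big\}\le\varepsilon(\mathcal L(A)+t).$$

*Proof.* Put $\eta=t/\Gamma\le1$, $m=\lfloor n/2\rfloor$ and $\varepsilon_0=\sqrt{\Gamma\omega/(nt)}$. We will choose $C\ge1$, so the hypothesis gives $\varepsilon_0\le1/2$ and $m\ge n/3\ge\Gamma/p$. Lemma 3 therefore applies to the empirical measure $\mu_I$ of each index set $I$ of size $m$. Below, $C_1,\dots,C_4$ are universal constants.

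For each such $I$, apply Lemma 4 twice.

- Apply it to $H_{\mathcal P}(z_i)$, $i\in I$, with $N=N_{\mathcal P}$. Call the resulting variable $Z_I$.
- Conditionally on $(z_i)_{i\in I}$, apply it to the $n-m\ge m$ forms $H_{\mu_I}(z_j)$, $j\notin I$, with $N=N_{\mu_I}$. Call the resulting variable $Z'_I$.

In the first application, $\operatorname{Tr}(N^{-1}\bar H)\le p/\nu$. In the second, this trace is at most $\nu^{-1}\iint g\,d\mathcal P\,d\mu_I$, whose expectation is at most $p/\nu$. The tail bound is affine in the trace, so unconditionally
$$\Pr(Z_I>u),\ \Pr(Z_I'>u)\ \le\ \frac{28p\rho^2}t\exp\Big(-\frac{\eta mu^2}{2(1+u/3)}\Big).$$
The prefactor is at most $e^{4\omega}$. Integrating the tail shows that both variables have $L^{2\omega}$ norm at most
$$C_1\Big(\sqrt{\frac\omega{\eta m}}+\frac\omega{\eta m}\Big)\le C_2\varepsilon_0.$$

Let $\bar Z$ be the average of $Z_I+Z_I'+Z_IZ_I'$ over all $I$. The Minkowski and Cauchy–Schwarz inequalities give $\|\bar Z\|_{L^\omega}\le C_3\varepsilon_0$. By Markov's inequality, $\bar Z\le eC_3\varepsilon_0$ with probability at least $1-e^{-\omega}\ge1-\delta$. We work on this event.

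Fix $\theta\in\Theta$, so that $q_\theta$ is symmetric in its two arguments. Let $F$, $F_I$ and $\hat F_I$ be its integrals under $\mathcal P\otimes\mathcal P$, $\mathcal P\otimes\mu_I$ and $\mu_{I^c}\otimes\mu_I$. By the definitions of $Z_I$ and $Z'_I$,
$$|F_I-F|\le Z_I(F+\eta N_{\mathcal P}[\theta]),\qquad|\hat F_I-F_I|\le Z_I'(F_I+\eta N_{\mu_I}[\theta]).$$
Hence both $|F_I-F|$ and $|\hat F_I-F|$ are at most
$$(Z_I+Z_I'+Z_IZ_I')\big(F+\eta N_{\mathcal P}[\theta]+\eta N_{\mu_I}[\theta]\big).$$

Averaging over $I$ turns $\hat F_I$ and $F_I$ into
$$\hat F=\frac1{n(n-1)}\sum_{i\ne j}q_\theta(z_i,z_j),\qquad\tilde F=\frac1n\sum_i\mathbb E_z\,q_\theta(z,z_i).$$
Let $\hat p$ and $\hat Q(A)$ be the averages of $g$ and $g\,(x^\top Ax')^2$ over all pairs $i\ne j$. Since $m\ge n/3$, we have $p_{\mu_I}\le9\hat p$ and $Q_{\mu_I}\le9\hat Q$. Lemma 3 now gives
$$\max\{|\hat F-F|,|\tilde F-F|\}\le\varepsilon_1\Big(F+t+\frac tp\big(\hat p+Q_{\mathcal P}(A)+\hat Q(A)\big)\Big),\tag{5}$$
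where $\varepsilon_1=C_4\varepsilon_0$ and $C_4\ge1$. Choose $C=18C_4$, so that $\varepsilon_1=\varepsilon/18\le1/4$.

At $\theta=(1,0,0)$, inequality (5) gives $\hat p\le p+\varepsilon_1(2p+\hat p)$, and so $\hat p\le2p$. At $\theta=(0,1,A)$, use $Q_{\mathcal P}\le2\mathcal L+2p$, $\hat Q\le2\hat{\mathcal L}+2\hat p$ and $t\le p$ to obtain
$$D(A)\le\varepsilon_1\big(3\mathcal L(A)+2\hat{\mathcal L}(A)+9t\big)\le\varepsilon_1\big(5\mathcal L(A)+9t\big)+\tfrac12D(A).$$
Thus $D(A)\le18\varepsilon_1(\mathcal L(A)+t)$. ∎

Lemma 5 contains (1), so Theorem 1 is proved. ∎

Predictions use the neighbours of a test point among the training points. For this reason [1] also bounds the excess of $\tilde{\mathcal L}$, at the rate $\rho^2/\sqrt n$. That bound improves in the same way.

**Theorem 6.** *Under the hypotheses of (2), with probability at least $1-\delta$ and in the original units,*
$$\tilde{\mathcal L}_\lambda(\hat A)\le\min_{\mathcal A_k(r)}\tilde{\mathcal L}_\lambda+16C\bar L^2\sqrt{t\,\Gamma\omega/n}.$$

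*Proof.* Work in normalized units on the event of Lemma 5. By (2),
$$\tilde{\mathcal L}_\lambda(\hat A)\le(1+\varepsilon)(\mathcal L_\lambda^*+8\varepsilon t)+\varepsilon t\le\mathcal L^*_\lambda+14\varepsilon t.$$
Every $A$ in the class satisfies $\tilde{\mathcal L}_\lambda(A)\ge(1-\varepsilon)\mathcal L^*_\lambda-\varepsilon t\ge\mathcal L_\lambda^*-2\varepsilon t$. ∎

## Appendix B: Lower Bounds

**Proof of Theorem 2.** We hide $K$ signs in the frequencies of rare points with long embeddings, and show that a good embedding must recover most of them. One construction serves both parts.

In case (a), set $j=k$ and $W=100$. In case (b), set $j=1$ and $W=0$. Let $\Lambda=2000$ and $\rho_0=\rho/(6j)\ge1$. Rescale so that the target is $\langle y,y'\rangle/\bar L$ and features satisfy $\|x\|^2\le2$. The radius $r$ becomes $3j\rho_0$. Call a PSD matrix *feasible* if it has rank at most $j$ and trace at most $3j\rho_0$. It suffices to compare with feasible matrices.

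**Step 1** (Construction). Let $\Gamma_0\ge\Gamma/(6j)^2$ be the value of $\Gamma$ with $\rho_0$ in place of $\rho$, and now put $\nu=\Gamma_0/\rho_0^2$. The definition of $\Gamma_0$ gives
$$\nu\le1,\qquad\nu^3\rho_0^2\le\kappa p,\qquad\nu^2\rho_0\le\kappa p,\qquad\nu^2\rho_0^2\ge p.$$
Define
$$K=\Big\lceil\frac{\nu^2\rho_0^2}{\kappa p}\Big\rceil,\qquad\vartheta=\frac p{\nu\rho_0^2}=\frac p{\Gamma_0},\qquad\xi=\frac{\sqrt{pK}}{\rho_0},\qquad\gamma=\frac15\min\Big\{1,\frac1{\sqrt{n\vartheta}}\Big\}.$$
The four inequalities above imply
$$K\le2\rho_0,\quad K\nu\le2,\quad\vartheta\le\nu,\quad\beta:=\frac{\nu^2\rho_0^2}{\kappa pK}\le1,\quad\beta':=\frac{\xi^2}{\nu^2}=\frac{pK}{\nu^2\rho_0^2}\le2.\tag{6}$$

Given finite measures $\mu,\mu'$ on features and an integer $q\le\kappa$, a *star* $(\mu,\mu',q)$ is the following measure on labelled points. It uses its own block of $\bar L$ labels.

- Its centre carries the whole block and has feature measure $\mu$.
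- Its $q$ leaves carry distinct $\tau$-subsets of the block, and each has feature measure $\mu'/q$.
- Every feature is multiplied by a uniform random sign.

Two points of a star are neighbours unless they lie in different leaves. The random signs cancel the part of the loss that is linear in $A$. Writing $[\mu,\mu']=\iint(x^\top Ax')^2d\mu\,d\mu'$, the star contributes to the risk a constant plus
$$[\mu,\mu]+2[\mu,\mu']+[\mu',\mu']/q.\tag{7}$$

Take orthonormal vectors $e_1,\dots,e_j,e_1',\dots,e_K'$, and let $a_{c\pm}=e_1/\sqrt K\pm e'_c$. For $\sigma\in\{\pm1\}^K$, let $\mathsf m_\sigma$ be the sum of the following measures, on disjoint label blocks.

1. For each $c\le K$ and each sign $\pm$, the star
$$\Big(\vartheta(1\pm\gamma\sigma_c)\delta_{e_1}+\vartheta\Lambda\sum_{i=2}^j\delta_{e_i},\ \ \nu\delta_{a_{c\pm}},\ \ \kappa\Big).$$
2. In case (a) only, for each $c\le K$, the star $\big(\sqrt W\xi\,\delta_{a_{c+}},\ \sqrt{10W}\xi\,\delta_{a_{c-}},\ 10\big)$.
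3. For each $v\in\mathcal V=\{e_i\}\cup\{(e_i\pm e_{i'})/\sqrt2:i<i'\}$, a set of $T=\lceil1/p\rceil$ atoms. Each has feature $v/\sqrt{\rho_0}$, its own $\bar L$ labels, and mass $\sqrt{Mp/T}$.

The constant $M$ depends only on $j$ and is fixed in Step 2.

By (6), the total mass of $\mathsf m_\sigma$ is $O_j(K\nu+1)=O_j(1)$, and it does not depend on $\sigma$. The mass of neighbouring pairs is $O_j(K\vartheta\nu+K\nu^2/\kappa+K\xi^2+p)$, where
$$K\vartheta\nu=\frac{pK}{\rho_0^2}\le2p,\qquad\frac{K\nu^2}\kappa=\frac{\beta pK^2}{\rho_0^2}\le4p,\qquad K\xi^2=\frac{pK^2}{\rho_0^2}\le4p.$$
So there is $C_j\ge1$, depending only on $j$, such that these two masses are at most $C_j$ and $C_jp$. Let $\mathcal P_\sigma$ be $\mathsf m_\sigma/C_j$, with the remaining mass placed at $(x,y)=(0,0)$. Then $\mathbb E\,g\le p$.

**Step 2** (The risk). Write $A=V^\top V$, where in case (a) the matrix $V$ has $k$ rows. Put
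$$h_i=Ve_i/\sqrt{\rho_0},\qquad u_c=\sqrt{K/\rho_0}\,Ve_c',\qquad G_{ii'}=\langle h_i,h_{i'}\rangle,\qquad B=\beta+W.$$
Then $Va_{c\pm}=\sqrt{\rho_0/K}\,(h_1\pm u_c)$. By (7), the risk under $\mathcal P_\sigma$ is a constant plus $pF_\sigma(A)/C_j^2$, where
$$F_\sigma(A)=F_0(G)+\frac1K\sum_c\Phi_{\sigma_c}(u_c)$$
and, for $\varsigma=\pm1$,
$$F_0(G)=M\sum_{v\in\mathcal V}(1-v^\top Gv)^2+2\beta'\Big((1+\gamma^2)G_{11}^2+2\Lambda\sum_{i\ge2}G_{1i}^2+\Lambda^2\sum_{i,i'\ge2}G_{ii'}^2\Big),$$
$$\Phi_\varsigma(u)=\sum_\pm\Big(2(1\pm\gamma\varsigma)\langle h_1,h_1\pm u\rangle^2+B\|h_1\pm u\|^4\Big)+2\sqrt{10}\,W\big(\|h_1\|^2-\|u\|^2\big)^2+\Pi(u),$$
$$\Pi(u)=4\Lambda\sum_{i\ge2}\big(G_{1i}^2+\langle h_i,u\rangle^2\big).$$

All terms are nonnegative. With $E=G-I$,
$$\sum_{v\in\mathcal V}(1-v^\top Gv)^2=\|E\|_F^2+\tfrac12\sum_{i<i'}(E_{ii}+E_{i'i'})^2.$$
Hence $F_0(G)\ge M\|G-I\|_F^2$, and deleting the off-diagonal entries of $G$ does not increase $F_0$.

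At the feasible point with $G=I$ and all $u_c=0$, the value of $F_\sigma$ is at most some $C_j'$ that depends only on $j$ and not on $M$. Set $M=4(C_j'+1)$, and let $F_\sigma^*$ be the feasible minimum of $F_\sigma$. Then
$$\|G-I\|_F>\tfrac12\quad\Longrightarrow\quad F_\sigma(A)\ge F^*_\sigma+1.\tag{8}$$

**Step 3** (Separation). Let $\Delta=\gamma$ in case (a) and $\Delta=\gamma^2/2$ in case (b). Decode the signs by $\hat\sigma_c(A)=-\operatorname{sign}(e_1^\top Ae_c')$, with $\operatorname{sign}0=1$.

**Lemma 7** (Separation). *Every PSD matrix $A$, of rank at most $k$ in case (a), satisfies*
$$F_\sigma(A)-F_\sigma^*\ge\frac\Delta{4K}\,\#\{c:\hat\sigma_c(A)\ne\sigma_c\}.$$

*Proof.* By (8) we may assume $\|G-I\|_F\le1/2$. Then $G\succeq I/2$ and $\zeta:=G_{11}\in[1/2,3/2]$.

*A scalar problem.* For $w\ge0$, define
$$\psi(w)=4+(4+8B)w^2+2B(1+w^2)^2+2\sqrt{10}\,W(1-w^2)^2=\psi(0)+b_2w^2+b_4w^4,$$
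where $b_2=4+12B-4\sqrt{10}W$ and $b_4=2B+2\sqrt{10}W$. Let $\psi^*$ be the minimum of $\psi(w)-8\gamma w$ over $w\ge0$. We claim that
$$\min\psi\ge\psi^*+\Delta.\tag{9}$$

In case (a), $-61\le b_2\le-48$ and $832\le b_4\le835$. The minimizer $\sqrt{-b_2/(2b_4)}$ of $\psi$ is therefore at least $1/8$, which gives (9). In case (b), $4\le b_2\le16$ and $0\le b_4\le2$. Then $\min\psi=\psi(0)$, and the choice $w=\gamma/6$ gives (9). In both cases $b_2+b_4>8\gamma$, so $\psi^*$ is attained at some $w^*\le1$.

*Reduction to the scalar problem.* Given $u$, define $\alpha$ and $w\ge|\alpha|$ by $\langle h_1,u\rangle=\zeta\alpha$ and $\|u\|^2=\zeta w^2$. Expanding,
$$\Phi_\varsigma(u)=\zeta^2\Big(4+8\gamma\varsigma\alpha+(4+8B)\alpha^2+2B(1+w^2)^2+2\sqrt{10}\,W(1-w^2)^2\Big)+\Pi(u).$$
We show that, for some $w'\ge|\alpha|$,
$$\Phi_\varsigma(u)\ge\zeta^2\big(\psi(w')+8\gamma\varsigma\alpha\big).\tag{10}$$

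If $W=0$ or $|\alpha|\ge1$, the bracket is nondecreasing in $w$ on $[|\alpha|,\infty)$, so $w'=|\alpha|$ works.

Otherwise we are in case (a) with $|\alpha|<1$. The vectors $h_1,\dots,h_k$ lie in $\mathbb R^k$ and have Gram matrix $G\succeq I/2$. Hence $\sum_ih_ih_i^\top\succeq I/2$. The vector $u^\perp=u-\alpha h_1$ is orthogonal to $h_1$, and $\langle h_i,u^\perp\rangle^2\le2(\langle h_i,u\rangle^2+G_{1i}^2)$. Therefore
$$\Pi(u)\ge2\Lambda\sum_i\langle h_i,u^\perp\rangle^2\ge\Lambda\|u^\perp\|^2=\Lambda\zeta(w^2-\alpha^2)\ge(4+8B)\zeta^2(w^2-\alpha^2),$$
and $w'=w$ works.

By (9) and (10), we always have $\Phi_\varsigma(u)\ge\zeta^2\psi^*$, and $\Phi_\varsigma(u)\ge\zeta^2(\psi^*+\Delta)$ whenever $\varsigma\alpha\ge0$. The last condition holds for $(\varsigma,u)=(\sigma_c,u_c)$ whenever $\hat\sigma_c\ne\sigma_c$.

*A competitor.* Choose orthogonal vectors $h_i^*\in\mathbb R^j$ with $\|h_i^*\|^2=G_{ii}$, and set $u_c^*=-\sigma_cw^*h_1^*$. The resulting matrix has rank at most $j$ and trace at most $\frac32(j+1)\rho_0\le3j\rho_0$, so it is feasible. Its value is at most $F_0(G)+\zeta^2\psi^*$. Subtracting this value from $F_\sigma(A)$ and using $\zeta^2\ge1/4$ proves the lemma. ∎

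**Step 4** (Testing). Flipping one sign $\sigma_c$ only exchanges the two masses $\vartheta(1\pm\gamma)/C_j$. The $\chi^2$-divergence between the two distributions is therefore at most $8\vartheta\gamma^2/(1-\gamma^2)\le9\vartheta\gamma^2$. The Kullback–Leibler divergence between their $n$-fold products is then at most $9n\vartheta\gamma^2\le9/25$. By Pinsker's inequality, their total variation distance is below $1/2$.

For uniformly random $\sigma$, each $\hat\sigma_c(\bar A)$ is thus wrong with probability at least $1/4$. So for some $\sigma$, the fraction of wrong signs has mean at least $1/4$. This fraction lies in $[0,1]$, and hence is at least $1/8$ with probability at least $1/7$. On that event, Lemma 7 gives normalized excess risk at least $p\Delta/(32C_j^2)$. Finally,
$$p\Delta=\tfrac15\min\big\{p,\sqrt{p\Gamma_0/n}\big\}\ \text{ in case (a)},\qquad p\Delta=\tfrac1{50}\min\{p,\Gamma_0/n\}\ \text{ in case (b)}.$$
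Since $\Gamma_0\ge\Gamma/(6j)^2$, multiplying by $\bar L^2$ completes the proof. ∎
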